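# How Many Responses Are Needed to Select a Bandwidth for Local Least Squares Regression?

Claude

*Autonomous unpublished manuscript*

We show that a nearly optimal bandwidth for local polynomial regression can be found, with no smoothness assumption, by reading a vanishing fraction of the responses. The design is known and arbitrary, in any fixed dimension. The responses are independent and bounded with constant variance, the kernel has compact support, and the candidate bandwidths form a grid of polylogarithmic size on which the fits have between $n^{\gamma}$ and $n^{1-\gamma}$ degrees of freedom. With high probability our selector comes within a factor $1+o(1)$ of the best risk on the grid. Up to logarithmic factors it reads $n/\nu$ responses, where $\nu$ is the degrees of freedom of the selected fit. For regular designs and a squared bias that follows a power law, we also determine the exact order of the smallest number of responses that any rule must read. For a fixed risk tolerance and a failure probability $\delta\in[1/n,1/\log n]$, it is $W\log n\log(1/\delta)$, where $W$ is the number of observations in one optimal window. This holds for normal errors as well.

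KEY WORDS: Adaptive sampling; Local polynomial fitting; Lower bound; Mallows's $C_p$; Multilevel Monte Carlo; Sublinear algorithm.

## 1. INTRODUCTION

Ruppert, Sheather, and Wand (1995) sought a bandwidth selector for local least squares regression that is both dependable and cheap. Their plug-in rules estimate the unknowns in the asymptotically optimal bandwidth, starting from a blocked polynomial fit chosen by the $C_p$ criterion of Mallows (1973). Binning (Fan and Marron 1994) makes the rules fast, but every response still has to be read.

The usual way to avoid this is to select a bandwidth on subsamples and rescale it by the asymptotic formula. The idea has been studied mainly in density estimation (Marron 1987; Hall and Robinson 2009; Barreiro-Ures, Cao, Francisco-Fernández, and Hart 2021). It presumes that the full sample reveals no features that the subsamples miss. Criteria such as $C_p$ make no such presumption (Li 1987), but they use all the data.

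This article asks how many responses must be read to match the guarantee of $C_p$. The question matters when responses are costly and the fit is needed at only a few points, or when many response vectors share one large design. Up to logarithms, the answer is that choosing the bandwidth for the entire surface takes as many responses as computing one fitted value. We prove the upper bound for every design, assuming bounded homoscedastic responses and a grid of candidates. We prove a matching lower bound, logarithms included, for regular designs and power-law bias. For a univariate local linear fit to a smooth curve, the order is $n^{4/5}\log n\log(1/\delta)$ when $1/n\le\delta\le1/\log n$. A simple random subsample would need size at least of order $n^{9/10}$.

The closest earlier results that we know of come from learning theory. Blum and Hu (2018) and Backurs, Blum, and Gupta (2020) estimated the error of nearest-neighbor and kernel rules from few labels. Their bounds are at least quadratic in the reciprocal of the additive accuracy. Bandwidth selection requires accuracy $1/W$, and for local linear fits in up to four dimensions $W^2$ is at least of order $n$. Kong and Valiant (2018) estimated the error of the best linear predictor from a random sample whose size grows like the square root of the dimension. That saving corresponds to the $n^{9/10}$ barrier above.

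Several of our ingredients are borrowed. Comparing two fits is a nested simulation problem (Sun, Apley, and Staum 2011). We spread effort over geometrically spaced levels, as in Levin's work investment strategy (see Goldreich 2017) and multilevel Monte Carlo (Giles 2008). Random-walk stopping rules, and lower bounds that split a divergence over populations, were used for mixtures of coins by Lee and Valiant (2021); see also Castro (2014) and Jamieson, Haas, and Recht (2016). The bound for random subsamples uses the random-sign argument of Ingster (1993).

Section 2 sets out the model. Sections 3 and 4 treat estimation of differences in fit and of the variance. Section 5 gives the selector, and Section 6 discusses its computation. The main theorems are in Section 7 and conclusions in Section 8. Proofs are in the Appendix.

## 2. LOCAL LEAST SQUARES ON AN ARBITRARY DESIGN

Let $X_1,\dots,X_n\in\mathbb R^d$ be known. If they are random, we condition on them. The responses
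$$Y_i=m(X_i)+\varepsilon_i$$
are independent, with $|Y_i|\le1$, $E\varepsilon_i=0$, and unknown common variance $\sigma^2>0$. We also write $m$ for the vector of means. A selector may use the design freely, may randomize, and may choose each response to read in the light of earlier ones. Let $Q$ be the number of responses it reads.

The kernel $K$ is bounded and nonnegative, vanishes outside $[-1,1]^d$, and is at least $K_0>0$ on some cube $[-r,r]^d$. Let $S_hY$ be the vector of local degree $p$ fitted values at the design points, with bandwidth $h$. These values are uniquely defined on every design because $K(0)>0$. Write $w_{ij}$ for the entries of $S_h$ and $w_i$ for its rows. With $\|\cdot\|_F$ the Frobenius norm, put
$$\nu(h)=\|S_h\|_F^2,\qquad \tau(h)=n^{-1}\operatorname{tr}S_h,\qquad A(h)=n^{-1}\|Y-S_hY\|^2 .$$
The risk is the mean average squared error,
$$R(h)=n^{-1}E\|S_hY-m\|^2=n^{-1}\{\|S_hm-m\|^2+\sigma^2\nu(h)\}.$$
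The candidates form a set $\mathcal H$ such that, for some fixed $\gamma>0$,
$$|\mathcal H|\le(\log n)^2,\qquad n^\gamma\le\nu(h)\le n^{1-\gamma}\quad(h\in\mathcal H).\tag{1}$$
Let $h^*$ minimize $R$ over $\mathcal H$, and put $R^*=R(h^*)$.

Positive constants $C$ and $c$ depend only on $d,p,K,\gamma$, except in Theorems 2 and 3, where they may also depend on the other quantities held fixed there. All statements are for $n$ beyond a threshold that may depend on the same quantities and on $\sigma$.

Tile $\mathbb R^d$ by the half-open dyadic cubes whose side lies in $(rh/2,rh]$. The indices of the design points in an occupied cube form an *$h$-cell* $I$. Its *neighborhood* $N(I)$ indexes the design points within sup-norm distance $h$ of the cube. Let $D(h)$ be the number of $h$-cells, and put $v(h)=D(h)/n$. If $h<h'$, the $h$-cells refine the $h'$-cells, so $v$ is nonincreasing. A subscript $I$ on a vector or matrix selects the rows in $I$.

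**Lemma 1.** *For every design, $w_{ii}\ge0$ and each $h$-cell satisfies*
$$\|(S_h)_I\|_F^2+\sum_{i\in I}w_{ii}\le C .$$
*Moreover, $\sum_I|N(I)|\le Cn$, the operator norm of $S_h$ is at most $C$, and*
$$c\,\nu(h)\le D(h)\le C(\log n)^d\nu(h).$$

## 3. ESTIMATION OF DIFFERENCES IN FIT

Fix $h<h'$ in $\mathcal H$. Write $S=S_h$, $S'=S_{h'}$, $u=SY$, and $u'=S'Y$. With $\Delta=u-u'$ and $e=u+u'-2Y$,
$$n\{A(h)-A(h')\}=\sum_I\langle\Delta_I,e_I\rangle,\tag{2}$$
where the sum is over $h$-cells. This sum may be spread evenly over the cells or concentrated in a few of them. The first case calls for examining a few cells closely, and the second for examining many cells briefly.

For an $h$-cell $I$, let $N=N(I)$, and let $N'$ be the neighborhood of the $h'$-cell containing $I$. Define
$$\omega_i=1+|N|\,\|w_i\|^2+|N'|\,\|w_i'\|^2+\frac1{v(h)|I|}\quad(i\in I),\qquad \omega_I=\sum_{i\in I}\omega_i,\qquad\Omega=\sum_I\omega_I .$$
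Then $\omega_I\ge1/v(h)$, and Lemma 1 gives $n\le\Omega\le Cn$.

A *probe of size $t$* in $I$ is the following experiment, in which all draws are independent.

1. Draw $j_1,\dots,j_t$ uniformly from $N$, and set $\hat u_i=|N|t^{-1}\sum_kw_{ij_k}Y_{j_k}$ for $i\in I$. Define $\hat u'$ likewise from $N'$ and $S'$. Put $\hat\Delta=\hat u-\hat u'$.
2. Form independent copies $\tilde u,\tilde u'$ of $\hat u,\hat u'$, and put $\tilde e=\tilde u+\tilde u'-2Y_I$.
3. Draw $i_1,\dots,i_t$ from $I$ with probabilities $\omega_i/\omega_I$, and return
$$U=\frac1t\sum_k\frac{\hat\Delta_{i_k}\tilde e_{i_k}}{\omega_{i_k}},\qquad Z=\Big\{\frac1t\sum_k\min\Big(\frac{\hat\Delta_{i_k}^2}{\omega_{i_k}},\,2\Big)\Big\}^{1/2}.$$

Only the sampled coordinates are evaluated, so a probe reads at most $5t$ responses. Its accuracy is governed by
$$s_I=\frac{\|\Delta_I\|^2}{\omega_I},\qquad 
F_I=\frac1{\omega_I}\left\{\frac{\langle\Delta_I,e_I\rangle^2}{\|\Delta_I\|^2+1}+\frac{\|S_I^Te_I\|^2}{\|S_I\|_F^2}+\frac{\|S_I'^Te_I\|^2}{\|S'_I\|_F^2}\right\}.$$

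**Lemma 2.** *Conditionally on $Y$, a probe of size $t\le1/v(h)$ satisfies*
$$EU=\frac{\langle\Delta_I,e_I\rangle}{\omega_I},\qquad E(Z-\sqrt{s_I})^2\le\frac6t,\qquad EU^2\le C\Big(s_I+\frac1t\Big)\Big(F_I+\frac1t\Big).$$

**Lemma 3.** *There is an event $\mathcal G$, determined by $Y$ and of probability at least $1-n^{-2}$, on which $|n^{-1}\|\varepsilon\|^2-\sigma^2|\le n^{-1/3}$,*
$$\big|A(h)+2\sigma^2\tau(h)-n^{-1}\|\varepsilon\|^2-R(h)\big|\le n^{-c}R(h)\tag{3}$$
*for all $h\in\mathcal H$, and*
$$\sum_I\frac{\omega_I}{\Omega}(s_I+F_I)\le C\{R(h)+R(h')+v(h)\}\tag{4}$$
*for all $h<h'$ in $\mathcal H$.*

The appropriate probe size is about $1/s_I$, which we locate by sequential tests. Fix a resolution $a=2^{-L}\in[v(h),1]$, with $L$ an integer. For $0\le\ell\le L$, the *test at level $\ell$* makes up to $4(L-\ell)$ probes of size $2^\ell$ in a cell. A probe is *high* if $Z>9\cdot2^{-\ell/2}$ and *low* otherwise. The test fails as soon as the low probes outnumber the high ones, and it passes if this never happens. In particular, the test at level $L$ always passes.

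A *trial at level $\ell$* draws a cell $I$ with probability $\omega_I/\Omega$. It runs the tests at levels $0,1,\dots,\ell$ in order, stopping at the first pass. If that pass occurs at level $\ell$, the trial scores the value $U$ of a fresh probe of size $2^\ell$. Otherwise it scores zero.

For an integer $b$, make $b2^{L-\ell}$ independent trials at each level $\ell$, and set
$$\hat G=\frac\Omega n\sum_{\ell=0}^L(\text{average score at level }\ell).\tag{5}$$

**Proposition 1.** *Let $\eta,\delta'\in(0,1/2]$ and $b=\lceil C\eta^{-2}\rceil$. Take the median of $\lceil C\log(1/\delta')\rceil$ independent runs of (5), replacing a run by zero if it would read more than $Cb(L+1)/a$ responses. For suitable constants, this procedure reads at most*
$$C\eta^{-2}a^{-1}\log n\,\log(1/\delta')\tag{6}$$
*responses. For each $Y$ in $\mathcal G$, with probability at least $1-\delta'$ it estimates $A(h)-A(h')$ with error at most*
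$$\tfrac12\eta\,\big[a\{a+R(h)+R(h')\}\big]^{1/2}.$$

When both risks are $O(a)$, an error of order $a$ therefore costs about $1/a$ responses. Ordinary Monte Carlo would use $1/a^2$.

## 4. VARIANCE ESTIMATION

A crude estimate of $\sigma^2$ is enough. For $i$ in the $h$-cell $I$, put $\omega_i^0=1+|N(I)|\,\|w_i\|^2$. Draw $i$ from $\{1,\dots,n\}$ with probability proportional to $\omega_i^0$. Then draw $j,j'$ independently and uniformly from the neighborhood $N$ of its cell. The variable
$$\frac{\sum_k\omega_k^0}{n\omega_i^0}\,(Y_i-|N|w_{ij}Y_j)(Y_i-|N|w_{ij'}Y_{j'})$$
has mean $A(h)$. Its second moment is at most $C$, because given $i$ the last two factors are independent and each has second moment at most $2\omega_i^0$.

A median of means based on $O(n^{\gamma/2}\log n)$ copies thus estimates $A(h)$ to within $n^{-\gamma/4}$, with probability at least $1-n^{-3}$. Let $\hat\sigma^2$ be the smallest of these estimates over $\mathcal H$, truncated to $[1/n,1]$. By (1), its cost is $o(n/\nu(h))$ for every $h\in\mathcal H$.

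Lemma 1 gives $\tau(h)\le C(\log n)^d\nu(h)/n\le n^{-\gamma/2}$. On $\mathcal G$, when all the estimates are accurate, (3) therefore yields
$$\sigma^2-n^{-c}\le\hat\sigma^2\le\sigma^2+2R^*+n^{-c}.$$
It follows that the centered $C_p$ criterion $\tilde R(h)=A(h)+2\hat\sigma^2\tau(h)-n^{-1}\|\varepsilon\|^2$ satisfies
$$|\tilde R(h)/R(h)-1|\le n^{-c},\qquad \hat\sigma^2\nu(h)/n\le2\tilde R(h),\qquad\hat\sigma^2\ge\sigma^2/2 .\tag{7}$$

## 5. A SEQUENTIAL BANDWIDTH SELECTION STRATEGY

Let $\rho\in[1/\log n,1]$ be the tolerated relative excess risk, and let $\delta\in[1/n,1/2]$ be the tolerated failure probability. Define the design constant
$$\kappa=\max\Big[1,\ \max_{h\in\mathcal H}\frac1{\nu(h)}\Big\{\sum_{h'\in\mathcal H,\,h'\ge h}D(h')^{1/2}\Big\}^2\Big].$$
By Lemma 1 and (1), $\kappa\le C(\log n)^{d+4}$ for every design.

- **The sequential selector $\hat h$**
  1. Compute $\hat\sigma^2$. Put $\eta=c_0\rho^2\hat\sigma^2/\kappa$, where $c_0$ is a small absolute constant, and $\delta'=\delta/(\log n)^6$.
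  2. To compare $h$ with $h'>h$, let $a$ run through $1,\frac12,\frac14,\dots$ down to the smallest such number that is at least $v(h)$. At each $a$, use Proposition 1 and the known penalties $2\hat\sigma^2\tau$ to estimate $\tilde R(h')-\tilde R(h)$. If an estimate exceeds $a$, stop and say that $h$ *holds* against $h'$. Say the same if the final estimate is nonnegative. Otherwise $h'$ *beats* $h$.
  3. Take the elements $h$ of $\mathcal H$ in increasing order. Compare each with the larger elements, also in increasing order, and discard it as soon as it is beaten. The selected bandwidth is the first $h$ that is not discarded.

Small bandwidths have large variance, so a coarse resolution suffices to judge them. The rule never works at a resolution finer than $v(\hat h)$.

## 6. COMPUTATIONAL ISSUES

Our upper bounds on $Q$ count repeated readings of a response. They also control the running time when $K$ is a product of piecewise polynomials, such as the Epanechnikov or biweight kernel.

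Indeed, $w_{ij}=K\{(X_j-X_i)/h\}P_i(X_j)$ for a polynomial $P_i$. So $w_{ij}$ is a polynomial in $X_j$ on each of a bounded number of boxes. The sums in a probe of size $t$ then reduce to $O(t)$ orthogonal range sums over $O(t)$ weighted points, which take $t(\log n)^{O(1)}$ arithmetic operations (Bentley 1980).

The polynomials, neighborhoods, and sampling tables depend only on the design. Once they are stored, each new response vector is processed in $Q(\log n)^{O(1)}$ operations.

## 7. THEORETICAL PERFORMANCE

**Theorem 1.** *Under the assumptions of Section 2, for every design and every $m$, with probability at least $1-\delta$,*
$$R(\hat h)\le(1+\rho)R^*\qquad\text{and}\qquad Q\le(\log n)^C\,\frac n{\nu(\hat h)} .$$

Taking $\rho=1/\log n$ and $\delta=1/n$ gives a risk ratio tending to one, while $Q/n\le n^{-\gamma}(\log n)^C$.

To identify the logarithmic factors we specialize. Call the setting *regular* if the following two conditions hold.

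- The design lies in $[0,1)^d$, and every subcube of volume $V\ge n^{-1+\gamma/2}$ contains between $cnV$ and $CnV$ design points.
- $\mathcal H$ consists of the integer powers $h$ of a fixed number greater than one for which $n^{2\gamma}\le h^{-d}\le n^{1-2\gamma}$.

The first condition holds almost surely, for large $n$, for a sample from a density bounded above and away from zero on the unit cube. In a regular setting $\nu(h)\asymp D(h)\asymp h^{-d}$, so (1) holds.

Say that $m$ has *bias exponent* $\alpha$ if $2\gamma<d/(\alpha+d)<1-2\gamma$ and, uniformly on $\mathcal H$,
$$R(h)\asymp h^\alpha+(nh^d)^{-1}.\tag{8}$$
For example, take a univariate local linear fit with a symmetric Lipschitz kernel, a continuous positive design density, and $m\in C^2$ with $m''\not\equiv0$. The usual bias expansion (Ruppert and Wand 1994) gives (8) with $\alpha=4$. Under (8), put
$$h_0=n^{-1/(\alpha+d)},\qquad W=nh_0^d=n^{\alpha/(\alpha+d)}.$$
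Then $h^*\asymp h_0$ and $R^*\asymp1/W$.

**Theorem 2.** *In a regular setting, fix $\rho\in(0,1]$ and let $m$ have bias exponent $\alpha$. With probability at least $1-\delta$, the conclusions of Theorem 1 hold and*
$$Q\le CW\log n\,\log(\delta^{-1}\log n).$$
*In a regular setting, this result and Theorem 1 also hold for normal errors, provided the responses are first divided by a sufficiently large multiple of a known bound on $\sup|m|+\sigma$.*

The selector is not told $\alpha$, or whether (8) holds.

The lower bounds apply to either of two response laws. The first is normal with a fixed known variance. The second is bounded with variance $1/2$: for $|m|\le1/2$,
$$P(Y=\pm1)=\tfrac12\big(\tfrac12+m^2\pm m\big),\qquad P(Y=0)=\tfrac12-m^2 .$$
Call a rule $\tilde h\in\mathcal H$ *valid* if $P\{R(\tilde h)\le(1+\rho)R^*\}\ge1-\delta$ whenever $\sup|m|\le1/2$.

**Theorem 3.** *In a regular setting, take either response law, any fixed $\rho>0$, and $\delta\in[1/n,1/20]$. Let $m$ have bias exponent $\alpha$, with $\sup|m|\le1/4$.*

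*(a) At this $m$, every valid rule has $Q\ge cW\log n\log(1/\delta)$ with probability at least $1/2$.*

*(b) If a valid rule chooses all its responses before seeing any, the bound in (a) improves to $cW(\log n)^2\log(1/\delta)$.*

*(c) If a valid rule reads only a simple random subsample of size $q$, then $q\ge c\min\{(nW)^{1/2},W^2\}$.*

*If $\alpha=2k$ for an integer $k$ and $m$ has $k$ square integrable derivatives, these bounds hold even when validity is required only within a sufficiently large fixed ball of that Sobolev space.*

For $1/n\le\delta\le1/\log n$, Theorems 2 and 3(a) agree up to a constant at each $m$ that they both cover. For fixed $\delta$ they differ by a factor $\log\log n$. Allowing a large constant risk ratio does not change the order. In the local linear example, neither does prior knowledge of a large bound on $\int(m'')^2$.

*Table 1. Responses Needed in the Univariate Local Linear Example, $1/n\le\delta\le1/\log n$*

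| Way of choosing responses | Order of the number needed |
|---|---|
| Sequential | exactly $n^{4/5}\log n\log(1/\delta)$ |
| Fixed in advance | at least $n^{4/5}(\log n)^2\log(1/\delta)$ |
| Simple random subsample | at least $n^{9/10}$ |

## 8. CONCLUSION

Under the conditions of Section 2, the guarantee of $C_p$ can be had without reading most of the responses. For regular designs and power-law bias, the necessary number is the reciprocal of the optimal risk times logarithmic factors. The factor $\log n$ arises because features that would change the bandwidth may be faint and common, strong and rare, or anywhere between. Each of about $\log n$ possibilities has to be checked.

The design is processed in full, and the comparison is with the best bandwidth on a grid. We have not optimized the constants and make no claim about performance at moderate sample sizes. Heteroscedastic errors and the best dependence on $\rho$ are not settled here.

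## APPENDIX: PROOFS

### Proof of Lemma 1

Write $K_{ij}=K\{(X_j-X_i)/h\}$. On polynomials of degree at most $p$, consider the semi-inner product $\sum_jK_{ij}P(X_j)P'(X_j)$. Since $K_{ii}>0$, evaluation at $X_i$ is represented by some polynomial $P_i$, and $w_{ij}=K_{ij}P_i(X_j)$. Hence
$$w_{ii}=K(0)P_i(X_i),\qquad\|w_i\|^2\le(\sup K)P_i(X_i),\qquad P_i(X_i)=\sup_P\frac{P(X_i)^2}{\sum_jK_{ij}P(X_j)^2}.$$
For $i,j\in I$ we have $K_{ij}\ge K_0$. So $P_i(X_i)$ is at most $K_0^{-1}$ times the leverage of $X_i$ in an unweighted polynomial fit on $I$. Those leverages sum to at most $\binom{p+d}{d}$, which proves the first claim.

Each index lies in at most $C$ neighborhoods. Thus $\sum_I|N(I)|\le Cn$, and $\|S_hy\|^2\le C\sum_I\|y_{N(I)}\|^2\le C\|y\|^2$. The first claim also gives $\nu\le CD$.

Each row of $(S_h)_I$ sums to one and is supported on $N(I)$. Therefore
$$\nu(h)\ge\sum_I|I|/|N(I)|.\tag{A.1}$$
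Call $I$ *dominant* if no cell meeting $N(I)$ has more than $2|I|$ elements. A dominant cell contributes at least $c$ to (A.1). From any cell, repeatedly move to a cell that meets the current neighborhood and is more than twice as large. A dominant cell is reached within $\log_2n$ moves, each of length at most $Ch$. Each dominant cell is therefore reached from at most $C(\log n)^d$ cells, which gives the upper bound on $D$. ∎

### Proof of Lemma 2

We drop the subscript $I$ except on $\omega_I$, $S_I$, and $S_I'$. The vectors $\hat\Delta$ and $\tilde e$ are independent with means $\Delta$ and $e$, which gives $EU$. Since $|Y_j|\le1$,
$$\Delta_i^2\le2\omega_i,\qquad E\tilde e_i^2\le C\omega_i,\qquad E\|\hat\Delta-\Delta\|^2\le\frac{\omega_I}t,\qquad E\|\tilde e-e\|^2\le\frac{\omega_I}t.\tag{A.2}$$

Let $\bar\Delta_i$ be $\hat\Delta_i$ truncated to $[-\sqrt{2\omega_i},\sqrt{2\omega_i}]$, and put $\bar s=\|\bar\Delta\|^2/\omega_I$. Truncation does not increase the distance to $\Delta$, so $E(\sqrt{\bar s}-\sqrt s)^2\le1/t$. Given $\hat\Delta$, the variable $Z^2$ has mean $\bar s$ and variance at most $2\bar s/t$. Because $\bar s(Z-\sqrt{\bar s})^2\le(Z^2-\bar s)^2$, we get $E(Z-\sqrt{\bar s})^2\le2/t$. The second claim follows from $(1+\sqrt2)^2<6$.

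Given $\hat\Delta$ and $\tilde e$, the variable $U$ has mean $\langle\hat\Delta,\tilde e\rangle/\omega_I$ and variance at most
$$\frac1{t\omega_I}\sum_{i\in I}\frac{\hat\Delta_i^2\tilde e_i^2}{\omega_i}.\tag{A.3}$$
By (A.2), this has expectation at most $C(s+1/t)/t$. Next,
$$E\langle\hat\Delta,\tilde e\rangle^2\le\langle\Delta,e\rangle^2+\operatorname{var}\langle\hat\Delta,e\rangle+E\|\hat\Delta\|^2\,E\|\tilde e-e\|^2 .$$
The first term is at most $\omega_I^2(s+1/\omega_I)F$, and $1/\omega_I\le v(h)\le1/t$. The second is at most
$$t^{-1}\big(|N|\,\|S_I^Te\|^2+|N'|\,\|S_I'^Te\|^2\big)\le\omega_I^2F/t.$$
The third is at most $\omega_I^2(s+1/t)/t$. Adding these bounds proves the last claim. ∎

### Proof of Lemma 3

We use the Hanson–Wright inequality (Rudelson and Vershynin 2013). For independent centered variables with bounded sub-Gaussian norms and any matrix $M$,
$$P\{|\varepsilon^TM\varepsilon-E\varepsilon^TM\varepsilon|>x\}\le2\exp\{-c\min(x^2/\|M\|_F^2,\ x/\|M\|)\}.$$
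In particular, the centered form has $L^k$ norm at most $C_k\|M\|_F$.

After multiplication by $n$, the expression inside the absolute value in (3) equals
$$2\langle m-Sm,\varepsilon-S\varepsilon\rangle+\varepsilon^TM\varepsilon-E\varepsilon^TM\varepsilon,\qquad M=S^TS-2S.$$
By Lemma 1 and the Hoeffding and Hanson–Wright inequalities, its absolute value is at most $C\log n\,(\|m-Sm\|+\nu^{1/2})$ with probability $1-O(n^{-3})$. Since $nR(h)\ge\sigma^2n^\gamma$, this gives (3). The bound on $\|\varepsilon\|^2$ is the case where $M$ is the identity.

For (4), write $e=g-2\varepsilon$ with $g=u+u'-2m$. Then
$$\|\Delta\|^2+\|g\|^2\le C\{nR(h)+nR(h')+\|S\varepsilon\|^2+\|S'\varepsilon\|^2\},$$
and the contribution of $g$ to $\omega_IF_I$ is at most $C\|g_I\|^2$.

To treat the contribution of $\varepsilon$, put $\beta_I=(S-S')_Im$ and $\zeta_I=\langle\beta_I,\varepsilon_I\rangle/\|\beta_I\|$, with $\zeta_I=0$ if $\beta_I=0$. Because $\|\beta_I\|\le\|\Delta_I\|+\|S_I\varepsilon\|+\|S_I'\varepsilon\|$,
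$$\frac{\langle\Delta_I,\varepsilon_I\rangle^2}{\|\Delta_I\|^2+1}\le C\{\zeta_I^2+J_I(S)+J_I(S')\},$$
where
$$J_I(S)=(1+\zeta_I^2)\|S_I\varepsilon\|^2+\langle S_I\varepsilon,\varepsilon_I\rangle^2 .$$
It is therefore enough to bound each of the following sums by $CD(h)$:
$$\sum_I\Big\{\zeta_I^2+J_I(S)+\frac{\|S_I^T\varepsilon_I\|^2}{\|S_I\|_F^2}+\frac{\|S_I'^T\varepsilon_I\|^2}{\|S_I'\|_F^2}\Big\},\qquad\sum_{I'}\Big\{\sum_{I\subset I'}J_I(S')\Big\}.$$
Here $I'$ runs over the $h'$-cells.

The $L^k$ norm of $J_I(S)$ is at most $C_k\{\|S_I\|_F^2+(\sum_{i\in I}w_{ii})^2\}$, and likewise for $S'$. By Lemma 1, each expression in braces thus has $L^k$ norm at most $C_k$, for every $k$. Each depends only on the errors in the neighborhood of its own cell. A neighborhood meets at most $C$ others of the same bandwidth, so each sum splits into a bounded number of sums of independent terms.

By the Marcinkiewicz–Zygmund and Markov inequalities, such a sum with $D$ terms exceeds its mean by more than $D$ with probability at most $C_kD^{-k/2}$. Since $D(h)\ge D(h')\ge cn^\gamma$, this is $O(n^{-3})$ for large $k$. A union bound over pairs of bandwidths completes the proof. ∎

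### Proof of Proposition 1

Fix a cell and write $s=s_I$. By (A.2), $s\le2$. Lemma 2 gives $P(|Z-\sqrt s|>8/\sqrt t)<1/9$, which has two consequences.

- If $2^\ell s\le1$, a probe is high with probability at most $1/9$. The test survives $k$ probes with probability at most $(2\sqrt8/9)^k\le(2/3)^k$. It therefore uses at most three probes on average, and passes with probability at most $4^{\ell-L}$.
- If $2^\ell s>289$, a probe is high with probability at least $8/9$. By the gambler's ruin formula, the test fails with probability at most $1/8$.

Let $\lambda$ be the first level to pass when all the tests are run, and put $T=2^\lambda$. The two statements give
$$E(1/T)\le s+\sum_{\ell\le L}2^{-\ell}4^{\ell-L}\le s+2a,\qquad sE(T)\le C.\tag{A.4}$$
The second statement also shows that the expected number of levels $\ell\le\lambda$ with $2^\ell s>1$ is at most $C$. Each such level uses at most $4L$ probes. Hence the expected total number of probes in the tests up to level $\lambda$ is at most $C(L+1)$.

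The scoring probe is fresh, and $\sum_\ell P(\lambda=\ell\mid I)=1$. By (2) and Lemma 2, $\hat G$ is therefore unbiased for $A(h)-A(h')$. With $I$ drawn with probability $\omega_I/\Omega$, Lemma 2, (A.4), and (4) give
$$\begin{aligned}\operatorname{var}\hat G&\le C\sum_\ell\frac{a2^\ell}b\,E\big[1_{\{\lambda=\ell\}}(s_I+2^{-\ell})(F_I+2^{-\ell})\big]\\&=\frac{Ca}b\,E\big[(Ts_I+1)F_I+s_I+1/T\big]\\&\le\frac{Ca}b\{a+R(h)+R(h')\}.\end{aligned}$$

The test at level $j$ can occur in at most $\sum_{\ell\ge j}b2^{L-\ell}\le2b2^{L-j}$ trials, and each of its probes reads at most $5\cdot2^j$ responses. The expected cost of all tests is thus at most $10b2^L$ times the expected number of probes up to level $\lambda$. Scoring costs at most $5b2^L(L+1)$. The expected cost of a run is therefore $O\{b(L+1)/a\}$.

By the Chebyshev and Markov inequalities, the constants can be chosen so that a run is accurate and within its budget with probability at least $4/5$. Hoeffding's inequality gives the claim for the median, and $2^L\le n$ gives (6). ∎

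### Proof of Theorem 1

There are at most $(\log n)^6/2$ triples $(h,h',a)$. So with probability at least $1-\delta$, (7) holds and every estimate in Step 2 has error at most
$$\eta\big[a\{a+\tilde R(h)+\tilde R(h')\}\big]^{1/2}.\tag{A.5}$$
We work on this event. By (7) and the definitions of $\kappa$ and $\eta$,
$$\sum_{h'\ge h}\{\eta v(h')\}^{1/2}\le\rho\{2c_0\tilde R(h)\}^{1/2}.\tag{A.6}$$

We use an elementary fact: if $x,y\ge0$ and $x^2-y^2\le\eta\{a(a+x^2+y^2)\}^{1/2}$, then $x\le y+3\sqrt{\eta a}$. To see this, assume $x>\max(y,\sqrt{\eta a})$. Then $x-y\le(x^2-y^2)/x\le\sqrt{\eta a}+\eta\sqrt{2a}$.

The final resolution satisfies $a<2v(h)$. Hence
$$h'\text{ beats }h\quad\Longrightarrow\quad\tilde R(h')^{1/2}\le\tilde R(h)^{1/2}+5\{\eta v(h)\}^{1/2}.\tag{A.7}$$

Suppose instead that $h$ holds against $h'$. If some estimate exceeded $a$, then (A.5) gives
$$\tilde R(h')-\tilde R(h)\ge\tfrac12a-\eta\big[a\{\tilde R(h)+\tilde R(h')\}\big]^{1/2}\ge-\tfrac12\eta^2\{\tilde R(h)+\tilde R(h')\}.$$
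If the final estimate was nonnegative, the elementary fact gives $\tilde R(h)^{1/2}\le\tilde R(h')^{1/2}+5\{\eta v(h)\}^{1/2}$, and (A.6) bounds the last term. In either case, for small $c_0$,
$$h\text{ holds against }h'\quad\Longrightarrow\quad\tilde R(h)\le(1+\rho/4)\tilde R(h').\tag{A.8}$$

Now start at $h^*$. As long as the current bandwidth is less than $\hat h$, replace it by the larger bandwidth that beat it. This ends at some $\bar h\ge\hat h$. Summing (A.7) along the chain and using (A.6) gives $\tilde R(\bar h)\le(1+\rho/4)\tilde R(h^*)$ for small $c_0$. Either $\hat h=\bar h$, or $\hat h$ held against $\bar h$. By (A.8) and (7),
$$R(\hat h)\le(1+\rho/4)^2\{1+O(n^{-c})\}R^*\le(1+\rho)R^*.$$

Every resolution used is at least $v(\hat h)\ge c\nu(\hat h)/n$. Also, $\eta^{-1}$, $\log(1/\delta')$, and the number of comparisons are bounded by powers of $\log n$. The bound on $Q$ follows from (6). ∎

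### Proof of Theorem 2

Regularity gives $D(h)\le Ch^{-d}$, and (A.1) gives $\nu(h)\ge ch^{-d}$. The grid is geometric, so $\kappa\le C$ and $\eta\ge c$. Put $B=\log n\log(\delta^{-1}\log n)$. By (6), a comparison that ends at resolution $a$ costs at most $CB/a$. We work on the event used for Theorem 1, where (8) implies $\hat h\le Ch_0$.

First let $h\le c_1h_0$, with $c_1$ small. By (8), some $h'$ a bounded number of grid steps above $h$ has $R(h')\le R(h)/2$. By (A.8), $h$ cannot hold against it. So $h$ is discarded after a bounded number of comparisons, at a cost of at most $CBnh^d$. These costs sum to at most $CBW$.

Only a bounded number of other bandwidths $h\le\hat h$ remain. Each has $v(h)\asymp R(h)\asymp1/W$. If $\tilde R(h')\ge2\tilde R(h)$, then (A.5) shows that the estimate exceeds $a$ whenever $a\le\tilde R(h')/8$. Thus every comparison of such an $h$ with an $h'>h$ ends at a resolution of at least $cR(h')$. By (8), $\sum_{h'\ge c_1h_0}1/R(h')\le CW$. This proves the bound for bounded responses.

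For the remaining arguments we need the following consequence of regularity:
$$|w_{ij}|\le C/(nh^d).\tag{A.9}$$
Let $\|P\|_\infty$ be the supremum of $|P|$ over $X_i+[-h,h]^d$. By equivalence of norms on polynomials, $|P|\ge c\|P\|_\infty$ on some cube of side $ch$ inside $[0,1)^d\cap(X_i+[-rh,rh]^d)$. Hence $\sum_jK_{ij}P(X_j)^2\ge cnh^d\|P\|_\infty^2$. For $P=P_i$ the left side equals $P_i(X_i)\le\|P_i\|_\infty$, which proves (A.9).

Now let the errors be normal, rescaled so that $\sup|m|+\sigma$ is a small constant. With probability $1-O(n^{-3})$, the averages of $Y_j^2$ and $\varepsilon_j^2$ over every cell and neighborhood are small, and $\sum_jY_j^4\le Cn$. By (A.9) we then have $|N|\sum_jw_{ij}^2Y_j^2\le1/2$, and likewise for $S'$.

The second moment bound in Section 4 therefore still holds. So does (A.2), except that its second inequality becomes $E\tilde e_i^2\le C(1+\varepsilon_i^2)$. In addition, $E(\hat\Delta_i-\Delta_i)^2\le1/t$ for each $i$. Using these bounds in (A.3), the proof of Lemma 2 goes through with $\omega_IF_I$ redefined as
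$$\frac{\langle\Delta_I,e_I\rangle^2}{\|\Delta_I\|^2+1}+\sum_{i\in I}\Delta_i^2\varepsilon_i^2+\frac1{\omega_I}\sum_jY_j^2\big\{|N|(S_I^Te_I)_j^2+|N'|(S_I'^Te_I)_j^2\big\}.$$

The proof of Lemma 3 used only sub-Gaussian errors, so it remains to check (4) for the two new terms.

- The coordinates of $(S-S')m$ are bounded, by (A.9). Bernstein's inequality gives $\sum_i\{(S-S')m\}_i^2\varepsilon_i^2\le C\{nR(h)+nR(h')+\log n\}$ with probability $1-O(n^{-3})$.
- By the Cauchy–Schwarz inequality, the contribution of $g$ to the last term is at most $C\|g_I\|^2$.
- What is left is $\sum_{i\in I}\{(S-S')\varepsilon\}_i^2\varepsilon_i^2$, together with the last term with $\varepsilon_I$ in place of $e_I$. Both have $L^k$ norms at most $C_k$. Sum them over the $O\{D(h)/D(h')\}$ cells in an $h'$-cell $I'$, and divide by $D(h)/D(h')$. The result has bounded moments and depends only on the errors in $N(I')$. The final argument of Lemma 3 then bounds the total by $CD(h)$.

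Thus Lemmas 2 and 3 hold for normal errors, and the subsequent proofs are unchanged. ∎

### Proof of Theorem 3

*Alternatives.* Divide $[0,1)^d$ into $\lfloor1/h_0\rfloor^d\asymp n/W$ equal cubes. At the center of each, place a cube of side $\theta h_0$, called a *site*. For each site $z$, let $\phi_z$ be a rescaled copy of one fixed smooth function. It is supported in the site, takes values in $[0,1]$, and equals one on the concentric cube of half the side. Consider
$$\psi=\mu\sum_zb_z\phi_z,\qquad b_z\in\{-1,0,1\}.$$
Call $h$ *good* for a mean function if its risk is at most $1+\rho$ times the minimum on $\mathcal H$. We claim that, for suitable constants $\theta$ and $C_1$,
$$\|\psi\|^2/n\ge C_1/W\quad\Longrightarrow\quad\text{no }h\text{ is good for both }m\text{ and }m+\psi.\tag{A.10}$$

Let $h$ be good for $m$, so that $h\asymp h_0$. By (A.9) and regularity, the sum of $|w_{ij}|$ over indices $j$ lying in sites is at most $C\theta^d$. Also $\sum_i|w_{ij}|\le C$. The Cauchy–Schwarz inequality gives $\|S_h\psi\|^2\le C\theta^d\|\psi\|^2$, and we fix $\theta$ so that this is at most $\|\psi\|^2/4$. Then
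$$R_{m+\psi}(h)^{1/2}\ge\tfrac12n^{-1/2}\|\psi\|-CW^{-1/2}.$$

Now let $h''$ be the largest grid point below $\theta'\theta h_0$, with $\theta'$ small. The oscillation of $\psi$ on the neighborhood of an $h''$-cell is at most $C\theta'\mu$, and it is zero away from the active sites. The smoother reproduces constants, so Lemma 1 gives $\|S_{h''}\psi-\psi\|\le C\theta'\|\psi\|$. Hence
$$R_{m+\psi}(h'')^{1/2}\le C\theta'n^{-1/2}\|\psi\|+C(\theta')W^{-1/2}.$$
Choosing first $\theta'$ small and then $C_1$ large proves (A.10).

Let $P_0$ denote the law under $m$. If the mean of one response is shifted by at most $\mu\le1/4$, its log-likelihood ratio $\xi$ satisfies
$$E_0e^{\lambda\xi}\le e^{C\lambda^2\mu^2}\qquad(\lambda\ge1).\tag{A.11}$$
This is explicit for the normal law. For the bounded law it follows from Hoeffding's lemma, since $|\xi|\le C\mu$ and $E_0\xi\le0$.

*Part (a).* Suppose that $P_0(Q\le q)\ge1/2$. We bound $q$ from below, and may assume $q\le W(\log n)^3$. Halt the rule if it attempts more than $q$ readings.

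Put $G=\min(W,n/W)$, which is a positive power of $n$. Consider the integers $j$ with
$$G^{-3/4}\le2^j/W\le G^{-2/3}.$$
Their number is of order $\log n$. For each such $j$, take $\mu=2^{-j/2}$, which tends to zero. Let the $b_z$ be independent Bernoulli variables with mean $\pi=C_22^j/W$, and let $P_j$ be the resulting mixture law.

The expected number of active sites is at least $cG^{1/4}$. The actual number is within a factor of two of it, except with probability $e^{-n^c}$. For large $C_2$, the hypothesis of (A.10) then holds. Consider the event that the rule finishes and returns a bandwidth that is good for $m$. It has $P_0$-probability at least $1/2-\delta$ and $P_j$-probability at most $2\delta$. The Kullback–Leibler divergence between the laws of the transcript, including the rule's random bits, therefore satisfies
$$\operatorname{KL}(P_0\,\|\,P_j)\ge(\tfrac12-\delta)\log\frac1{2\delta}-\log2\ge c\log(1/\delta).\tag{A.12}$$

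Let $T_z$ be the number of distinct responses read in site $z$. Let $\Lambda_z$ be their likelihood ratio for $b_z=1$ against $b_z=0$. Then $dP_j/dP_0=\prod_z\{1+\pi(\Lambda_z-1)\}$ and $E_0\Lambda_z=1$. With $f(x)=x-\log(1+x)$,
$$\operatorname{KL}(P_0\,\|\,P_j)=\sum_zE_0f\{\pi(\Lambda_z-1)\}.$$
For $\pi\le1/2$ and $\Lambda\ge0$ we have
$$f\{\pi(\Lambda-1)\}\le\min\{\pi^2(\Lambda-1)^2,\ \pi^2+\pi\Lambda\}.\tag{A.13}$$
Use the first bound when $T_z<2^j$ and the second otherwise. By (A.11) and optional stopping, $E_0\{(\Lambda_z-1)^2;T_z<2^j\}\le CP_0(T_z\ge1)$. At most $CG(\log n)^3$ sites are visited, and $\pi^2\le CG^{-4/3}$. Thus, uniformly in $j$,
$$\operatorname{KL}(P_0\,\|\,P_j)\le o(1)+\pi\sum_zP^z(T_z\ge2^j),\tag{A.14}$$
where $P^z$ is the law when only site $z$ is active.

We next compare $P^z$ with $P_0$. For $0\le i<j$, let $\xi_i$ be the total log-likelihood ratio of the readings numbered $2^i,\dots,2^{i+1}-1$ in site $z$, counting only those that are made. Put $x_i=2^{(i-j)/4}$, so that $\sum_ix_i<6$.

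The event $T_z\ge2^i$ is decided before reading number $2^i$ is seen. If $\xi_{i'}\le x_{i'}$ for all $i'<i$, the likelihood ratio at that moment is at most $e^6$. Splitting according to the first $i$ with $\xi_i>x_i$, if there is one, gives
$$P^z(T_z\ge2^j)\le e^6P_0(T_z\ge2^j)+e^6\sum_{i<j}E_0\{e^{\xi_i};\ T_z\ge2^i,\ \xi_i>x_i\}.$$
Apply (A.11) and optional stopping with $\lambda=2^{(j-i)/2}$. The $i$th expectation is at most
$$P_0(T_z\ge2^i)\exp\{C\lambda^22^{i-j}-(\lambda-1)x_i\}\le C4^{i-j}P_0(T_z\ge2^i).$$
Substitution in (A.14) yields
$$\operatorname{KL}(P_0\,\|\,P_j)\le o(1)+\frac CW\sum_{i\le j}2^{i-j}\sum_z2^iP_0(T_z\ge2^i).$$
Now $\sum_i2^i1_{\{T_z\ge2^i\}}\le2T_z$ and $\sum_zT_z\le q$. Summing over $j$ and using (A.12),
$$c\log n\log(1/\delta)\le o(\log n)+Cq/W .$$
This proves (a).

*Part (b).* Use the same mixtures. The counts $T_z$ are now independent of the responses, so we may condition on them. If $T_z\le c_22^j\log n$ with $c_2$ small, (A.11) gives $E_0\Lambda_z^2\le G^{1/6}$. By the first bound in (A.13), these sites together contribute $O\{G^{-1/6}(\log n)^3\}=o(1)$ to the divergence. By the second bound, every other site contributes at most $2\pi$. Therefore
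$$\sum_j\operatorname{KL}(P_0\,\|\,P_j)\le o(\log n)+\frac CW\,E\sum_z\sum_j2^j1_{\{T_z>c_22^j\log n\}}\le o(\log n)+\frac{Cq}{W\log n}.$$
Together with (A.12), this proves (b).

*Part (c).* Take independent random signs $b_z$ and $\mu^2=C_3/W$, with $C_3$ large enough that (A.10) applies. By validity, the divergence of this mixture from $P_0$ is at least $c$.

Condition on the subsample. For one response, let $l^+$ and $l^-$ be the likelihood ratios for the two signs. Under either response law, the four numbers $E_0(l^\pm l^\pm)-1$ are $O(\mu^2)$, and their average is $O(\mu^4)$. Regularity gives $T_z\mu^2\le C$. Expanding the products over site $z$ then shows that its chi-squared divergence is at most $CT_z^2\mu^4$.

The sites are independent, so the Kullback–Leibler divergence is at most
$$CW^{-2}E\sum_zT_z^2\le CW^{-2}(q+q^2W/n).$$
This is at least $c$ only if $q\ge c\min\{W^2,(nW)^{1/2}\}$, which proves (c).

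Finally, validity was used only at $m$ and at functions $m+\psi$ with $\mu^2h_0^d\sum_zb_z^2\le C/W$. The derivatives of such a $\psi$ of order at most $k$ have squared integrals at most $Ch_0^{-2k}/W$. This is bounded when $\alpha=2k$, which proves the last statement. ∎

## REFERENCES

Backurs, A., Blum, A., and Gupta, N. (2020), "Active Local Learning," in *Proceedings of the 33rd Conference on Learning Theory*.

Barreiro-Ures, D., Cao, R., Francisco-Fernández, M., and Hart, J. D. (2021), "Bagging Cross-Validated Bandwidths With Application to Big Data," *Biometrika*, 108, 981–988.

Bentley, J. L. (1980), "Multidimensional Divide-and-Conquer," *Communications of the ACM*, 23, 214–229.

Blum, A., and Hu, L. (2018), "Active Tolerant Testing," in *Proceedings of the 31st Conference on Learning Theory*.

Castro, R. M. (2014), "Adaptive Sensing Performance Lower Bounds for Sparse Signal Detection and Support Estimation," *Bernoulli*, 20, 2217–2246.

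Fan, J., and Marron, J. S. (1994), "Fast Implementations of Nonparametric Curve Estimators," *Journal of Computational and Graphical Statistics*, 3, 35–56.

Giles, M. B. (2008), "Multilevel Monte Carlo Path Simulation," *Operations Research*, 56, 607–617.

Goldreich, O. (2017), *Introduction to Property Testing*, Cambridge, U.K.: Cambridge University Press.

Hall, P., and Robinson, A. P. (2009), "Reducing Variability of Crossvalidation for Smoothing-Parameter Choice," *Biometrika*, 96, 175–186.

Ingster, Yu. I. (1993), "Asymptotically Minimax Hypothesis Testing for Nonparametric Alternatives, I–III," *Mathematical Methods of Statistics*, 2.

Jamieson, K., Haas, D., and Recht, B. (2016), "The Power of Adaptivity in Identifying Statistical Alternatives," in *Advances in Neural Information Processing Systems 29*.

Kong, W., and Valiant, G. (2018), "Estimating Learnability in the Sublinear Data Regime," in *Advances in Neural Information Processing Systems 31*.

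Lee, J. C. H., and Valiant, P. (2021), "Uncertainty About Uncertainty: Optimal Adaptive Algorithms for Estimating Mixtures of Unknown Coins," in *Proceedings of the ACM–SIAM Symposium on Discrete Algorithms*.

Li, K.-C. (1987), "Asymptotic Optimality for $C_p$, $C_L$, Cross-Validation and Generalized Cross-Validation: Discrete Index Set," *The Annals of Statistics*, 15, 958–975.

Mallows, C. L. (1973), "Some Comments on $C_p$," *Technometrics*, 15, 661–675.

Marron, J. S. (1987), "Partitioned Cross-Validation," *Econometric Reviews*, 6, 271–283.

Rudelson, M., and Vershynin, R. (2013), "Hanson–Wright Inequality and Sub-Gaussian Concentration," *Electronic Communications in Probability*, 18, no. 82.

Ruppert, D., Sheather, S. J., and Wand, M. P. (1995), "An Effective Bandwidth Selector for Local Least Squares Regression," *Journal of the American Statistical Association*, 90, 1257–1270.

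Ruppert, D., and Wand, M. P. (1994), "Multivariate Locally Weighted Least Squares Regression," *The Annals of Statistics*, 22, 1346–1370.
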